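# Coherent reduced-bias estimation of the Conditional Tail Expectation of many heavy-tailed risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Conditional Tail Expectation (CTE) is coherent, hence convex in the portfolio. When the variance is infinite, extreme value corrections improve its rate of estimation but lose this convexity. We ask how much of the improvement a coherent estimator can keep.

Suppose that all linear combinations of $d$ losses satisfy a uniform second-order Pareto condition with parameters $\gamma\in(1/2,1)$ and $\rho<0$, and put $\kappa(s)=(1-\gamma-s)/(1-2s)$. Consider $n$ observations and confidence $1-e^{-t}$, with $t\ge d\log(en/d)$ and $t/n$ small. The minimax error over all portfolios is then of order $(t/n)^{\kappa(\rho)}$. We compute positive weights in polynomial time such that, for a suitable threshold, the CTE of the weighted sample has uniform error of order $(t/n)^{\kappa(\rho_*)}$, where $\rho_*=\max\{\rho/2,\gamma\rho/(1-\rho)\}$.

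Improving this error by a sufficiently large constant factor would solve a hidden direction problem on which, for $n\le d^{5/4-\varepsilon}$, we prove that low-degree tests fail. If such problems are computationally hard, $\kappa(\rho_*)$ is the exact polynomial-time exponent of CTE minimization in that range. The corresponding exponent for the mean vector is $\kappa(\rho/2)$.

**Keywords:** Bias correction, coherent risk measure, conditional tail expectation, heavy-tailed distribution, high dimension, statistical-computational gap.

## 1 Introduction

A risk measure serves both to set the reserve of a position and to compare positions. Let $X\in\mathbb R^d$ be a vector of losses with law $P$, and let $Q_w$ be the quantile function of the loss $w'X$ of a portfolio $w$. For a fixed $\alpha\in(0,1)$, the Conditional Tail Expectation is

$$
\mathbb C_\alpha(w;P)=\frac1{1-\alpha}\int_\alpha^1Q_w(s)\,ds=\min_{q\in\mathbb R}\Big\{q+\frac{\mathbb E(w'X-q)_+}{1-\alpha}\Big\}.\tag{1}
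$$

It is coherent in the sense of Artzner *et al.* (1999). In particular it is convex in $w$, and (1) turns portfolio selection into a convex program (Rockafellar and Uryasev, 2002).

For Pareto-type losses with extreme value index $\gamma\in(1/2,1)$, the empirical CTE converges only at the rate $n^{-(1-\gamma)}$, up to a slowly varying factor. Following the work of Peng (2001) on the mean, Necir *et al.* (2010) obtained a faster rate by extrapolating the tail. Deme *et al.* (2015) identified and removed the leading bias of that estimator.

These methods treat one loss at a time. Applied to each portfolio in turn, they need not produce a convex function of $w$. Aichele *et al.* (2025) show that many estimators of coherent risk measures are not coherent, and Cont *et al.* (2010) describe a related conflict with robustness. The question is therefore whether one can have the faster rate together with the convexity that motivates the CTE.

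Two lines of work are close to this question.

- Mainik and Rüschendorf (2010) and Deo and Murthy (2020) optimize portfolios at extreme levels under regular variation of the whole vector, in fixed dimension.
- Bartl and Eckstein (2024) and Mulumudi *et al.* (2026) study the CTE under moment assumptions. For the mean vector, if all projections have a bounded moment of order $1/\gamma$, the optimal error at confidence $1-e^{-t}$ is $((d+t)/n)^{1-\gamma}$. It is attained in polynomial time (Cherapanamjeri *et al.*, 2022), as in the finite variance case (Hopkins, 2020).

We impose the usual univariate tail assumption on each portfolio and put no further structure on the joint law. The answer is expressed through the exponent

$$
\kappa(s)=\frac{1-\gamma-s}{1-2s}=\frac12-\frac{\gamma-1/2}{1-2s},\qquad s\le0,
$$

which increases from $1-\gamma$ to $1/2$ with $|s|$.

A symmetric coherent function of a portfolio's own losses cannot improve on $\kappa(0)$. A fitted joint law attains the minimax exponent $\kappa(\rho)$, where $\rho$ is the second-order parameter, if computing time is ignored. Our main results concern polynomial time. An explicit reweighting of the sample attains $\kappa(\rho_*)$, where

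$$
\rho_*=\begin{cases}\rho/2&\text{if }1-2\gamma\le\rho<0,\\[2pt] \gamma\rho/(1-\rho)&\text{if }\rho\le1-2\gamma.\end{cases}
$$

At exponentially high confidence, for $n\le d^{5/4-\varepsilon}$, and under a hardness hypothesis stated in Section 2.3, no polynomial-time method does better. In this regime an efficient procedure can use at most half of the second-order parameter, and its exponent stays below $1/(1+2\gamma)$ however large $|\rho|$ is.

The results are stated in Section 2 and illustrated in Section 3. Section 4 contains the proofs.

## 2 Main results

Write $a=1/\gamma\in(1,2)$ and $b=(1-\rho)/\gamma>a$, so that $\rho_*=\rho/\max(2,b)$. We use the inequality form of the second-order condition (Hall and Welsh, 1984), uniformly over portfolios. Its qualitative counterpart is studied in Basrak *et al.* (2002). Below, $|\cdot|$ is the Euclidean norm and $e_1$ is the first basis vector.

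**Condition $(\mathcal R)$.** *For every unit vector $w$ there is $c(w)\in[0,L]$ such that*

$$
|P(w'X>x)-c(w)x^{-a}|\le Lx^{-b}\qquad\text{for all }x>0.
$$

*Moreover $c(e_1)\ge1/L$.*

Let $\mathcal P_d$ be the set of laws on $\mathbb R^d$ satisfying $(\mathcal R)$. Except in Proposition 1, we work in the regime

$$
d\le n,\qquad d\log(en/d)\le t,\qquad \delta:=t/n\le\delta_0.\tag{2}
$$

The estimators use a number $a_0\in(1,a]$, an integer $J\ge b$ and a threshold $u$. The positive constants $c,C,\delta_0,u_0$ depend only on $\alpha,\gamma,\rho,L,a_0,J$, and never on $d$, $n$ or $t$. The lower bounds require $L\ge L_0(\alpha,\gamma,\rho)$.

The observations $X_1,\dots,X_n$ are independent and identically distributed, with empirical law $P_n$. We call them a *$\delta$-contaminated sample from $P$* if their law is within total variation distance $\delta$ of $P$. This includes a sample from $P$ itself.

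All our upper bounds have the form

$$
\mathcal E(s,u)=u^{1-a}\big(u^{as}+\sqrt{\delta u^a}\big).
$$

For the threshold $u_s:=\delta^{-\gamma/(1-2s)}$ with $s<0$, we have $\mathcal E(s,u_s)=2\delta^{\kappa(s)}$.

### 2.1 Two benchmarks

The most direct way to obtain coherence is to apply a coherent function to the observed losses of the portfolio. If this function is symmetric, the empirical rate cannot be improved, even at a single distribution.

**Proposition 1.** *Let $\Psi_n:\mathbb R^n\to\mathbb R$ be convex and permutation invariant, with $\Psi_n(x+c\mathbf 1)=\Psi_n(x)+c$. Let $Y_1,\dots,Y_n$ be a sample from a continuous Pareto-type distribution with index $\gamma\in(1/2,1)$, and let $\mathbb U(n)$ be its quantile of order $1-1/n$. Then, for every $\varepsilon>0$,*

$$
\limsup_{n\to\infty}\ \sup_{\theta\in\mathbb R}\ \mathbb P\big(|\Psi_n(Y_1,\dots,Y_n)-\theta|\le\varepsilon\,\mathbb U(n)/n\big)\le8\varepsilon.
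$$

We now turn to extrapolation. Let $\widehat a$ be the projection on $[a_0,2]$ of

$$
\log_2\frac{P_n(e_1'X>u)}{P_n(e_1'X>2u)},
$$

with $\widehat a=2$ if the denominator vanishes. For a unit vector $w$, put

$$
\widetilde{\mathbb S}(w,q)=\frac1n\sum_{i=1}^n\big(\min(w'X_i,u)-q\big)_++\frac{u\,P_n(w'X>u)}{\widehat a-1},\qquad
\widetilde{\mathbb C}_\alpha(w)=\min_q\Big\{q+\frac{\widetilde{\mathbb S}(w,q)}{1-\alpha}\Big\}.
$$

Extend $\widetilde{\mathbb C}_\alpha$ by positive homogeneity. It is a fixed-threshold version of the estimator of Necir *et al.* (2010).

**Theorem 1.** *Assume (2).*

*(i) Let $P\in\mathcal P_d$ and $u=u_\rho$. For a $\delta$-contaminated sample from $P$, with probability at least $1-e^{-t}$,*

$$
\sup_{|w|\le1}|\widetilde{\mathbb C}_\alpha(w)-\mathbb C_\alpha(w;P)|\le C\delta^{\kappa(\rho)}.
$$

*There is also an estimated law $\widetilde P$ whose CTE function and mean vector both have this accuracy.*

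*(ii) If $L\ge L_0$, no estimator of $\mathbb C_\alpha(e_1;P)$ or of $\mathbb EX$ has error at most $c\delta^{\kappa(\rho)}$ with probability at least $1-e^{-t}$ under every $P\in\mathcal P_d$.*

The function $\widetilde{\mathbb C}_\alpha$ is easy to evaluate but need not be convex. The function $\mathbb C_\alpha(\cdot;\widetilde P)$ is convex, but $\widetilde P$ is found by exhaustive search.

### 2.2 Reduced-bias method by reweighting

We assign a size $R_i$ to each observation, measured in a norm learned from the preceding ones. Start from $H_0=dI$ and set, for $i=1,\dots,n$,

$$
M_i=\frac12\Big(H_{i-1}^{-1}+\frac{H_{i-1}^{-2}}{\operatorname{tr}H_{i-1}^{-2}}\Big),\qquad R_i^2=X_i'M_iX_i,\qquad
H_i=H_{i-1}+\frac{R_i^2I-X_iX_i'/4}{u^2+R_i^2}.
$$

This recursion adapts the barrier method of Batson *et al.* (2012) and takes $O(nd^3)$ arithmetic operations.

Next, let $A=4^{1/(a_0-1)}$ and define $c_0(a),\dots,c_J(a)$ by

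$$
\sum_{k=0}^Jc_k(a)z^k=\frac{1-A^{1-a}z}{1-A^{1-a}}\prod_{j=2}^J\frac{1-A^{1-j}z}{1-A^{1-j}}.
$$

As in the generalized jackknife (Gomes *et al.*, 2000), these coefficients combine several thresholds so that the leading biases cancel. The weights, the fitted law and the estimator of the mean are

$$
\widehat\omega_i=\sum_{k=0}^Jc_k(\widehat a)\exp\Big(-\frac{A^{2k}R_i^2}{2u^2}\Big),\qquad
\widehat P=\frac{\sum_i\widehat\omega_i\,\delta_{X_i}}{\sum_i\widehat\omega_i},\qquad
\widehat\mu=\frac1n\sum_i\widehat\omega_iX_i,
$$

where $\delta_x$ denotes a point mass.

The weights are positive. Indeed, the exponentials decrease with $k$, and $\sum_{k\ge1}|c_k|/c_0\le\frac54e^{1/3}-1<1$. Hence $\widehat P$ is a probability, and its CTE is a coherent risk measure on the observed scenarios.

**Theorem 2.** *Assume (2), and let $P\in\mathcal P_d$ and $u_0\le u\le\delta^{-\gamma}$. For a $\delta$-contaminated sample from $P$, with probability at least $1-e^{-t}$,*

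$$
\sup_{|w|\le1}|\mathbb C_\alpha(w;\widehat P)-\mathbb C_\alpha(w;P)|\le C\,\mathcal E(\rho_*,u),\qquad
|\widehat\mu-\mathbb E_PX|\le C\,\mathcal E(\rho/2,u).
$$

Choosing the threshold gives the following corollary.

**Corollary 1.** *Under the assumptions of Theorem 2, each of the following holds with probability at least $1-e^{-t}$.*

*(i) For $u=u_{\rho_*}$, the uniform error of $\mathbb C_\alpha(\cdot;\widehat P)$ is at most $C\delta^{\kappa(\rho_*)}$. On every closed convex subset of the unit ball, its minimizers have excess CTE at most $2C\delta^{\kappa(\rho_*)}$.*

*(ii) For $u=u_{\rho/2}$, the error of $\widehat\mu$ is at most $C\delta^{\kappa(\rho/2)}$.*

Both exponents exceed $1-\gamma$. The minimization in (i) is the usual convex program (1), with new scenario probabilities. These thresholds depend on $\gamma$ and $\rho$, and their data-driven choice is not considered here.

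### 2.3 Optimality in polynomial time

We compare our problem with a version of non-Gaussian component analysis. Its use for lower bounds follows Diakonikolas *et al.* (2017). See also Hopkins and Li (2019) for a related barrier in robust mean estimation.

A *hidden direction problem of size $(n,d,\delta)$* is specified by a discrete law for a label $\ell$ and, for each label, a probability density $f_\ell$. Each $f_\ell$ has mean 0 and variance 1, is supported in $[-4\delta^{-1/2},4\delta^{-1/2}]$, and is bounded by $1/\delta$. One observes $n$ pairs $(\ell_i,G_i)$, with $G_i\in\mathbb R^{d-1}$, and decides between two hypotheses.

- $\mathcal H_0$: the pairs are independent, and $G_i$ is standard Gaussian and independent of $\ell_i$.
- $\mathcal H_1$: a unit vector $v$ is drawn uniformly, and given $v$ the pairs are independent. Given also $\ell_i$, the variable $v'G_i$ has density $f_{\ell_i}$, and the projection of $G_i$ on $v^\perp$ is an independent standard Gaussian vector.

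Let $W=\{(1/2,y):y\in\mathbb R^{d-1},\ |y|\le1/8\}$. Consider four tasks.

- **(a)** Estimate $\min_{w\in W}\mathbb C_\alpha(w;P)$ within $c\delta^{\kappa(\rho_*)}$.
- **(b)** Find a portfolio in $W$ whose CTE exceeds this minimum by at most $c\delta^{\kappa(\rho_*)}$.
- **(c)** Find a finitely supported law whose CTE function is within $c\delta^{\kappa(\rho_*)}$ of $\mathbb C_\alpha(\cdot;P)$ on the unit ball.
- **(d)** Estimate $\mathbb E_PX$ within $c\delta^{\kappa(\rho/2)}$.

**Theorem 3.** *Assume (2), $d\ge2$ and $L\ge L_0$, and let $c$ be small enough. For each task there is an explicit hidden direction problem of size $(n,d,\delta)$ with the following property. Suppose that a procedure performs the task*

- *(A) with probability at least $1-e^{-t}$ for samples from every $P\in\mathcal P_d$, or*
- *(B) with probability at least $3/4$ for all $\delta$-contaminated samples from every $P\in\mathcal P_d$.*

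*Then one call to it, with polynomially many additional operations, gives a test whose two error probabilities are at most $1/3$.*

Low-degree statistics cannot separate $\mathcal H_0$ from $\mathcal H_1$.

**Proposition 2.** *Consider any hidden direction problem with $2\le d\le n$ and $\delta\le1$. Let $F$ be a polynomial of degree at most $D\ge1$ in $(G_1,\dots,G_n)$, whose coefficients are arbitrary square integrable functions of the labels. If $\Delta:=n\delta^{-1}(D/d)^{3/2}\le c$, then*

$$
(\mathbb E_1F-\mathbb E_0F)^2\le C\Delta\operatorname{Var}_0F.
$$

*In particular, $\Delta\le d^{-\varepsilon/2}$ when $d\le n\delta$, $n\le d^{5/4-\varepsilon}$ and $D\le d^{\varepsilon}$.*

This is the usual kind of evidence for the following hypothesis.

**Hypothesis $(\mathcal H)$.** *Let $\varepsilon>0$. No sequence of hidden direction problems with $d\to\infty$, $\delta\le1$, $d\le n\delta$ and $n\le d^{5/4-\varepsilon}$ admits a polynomial-time test whose two error probabilities are at most $1/3$ for all large $d$.*

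Proposition 2 does not prove $(\mathcal H)$, and low-degree predictions are known to fail for some other problems (Jia and Vijayaraghavan, 2026; Mao, 2026). Only the next statement, which follows at once from Theorem 3, uses the hypothesis.

**Corollary 2.** *Assume $(\mathcal H)$ and $L\ge L_0$. Along any sequence satisfying (2), $d\to\infty$ and $n\le d^{5/4-\varepsilon}$, no polynomial-time procedure performs any of the tasks (a)–(d), in the sense (A) or (B), for all large $d$. Both rates of Corollary 1 are then optimal up to constants among polynomial-time procedures.*

We make no claim of hardness for uncontaminated samples at a fixed confidence level.

## 3 Illustration

Let $X=RZ$, where $Z$ is standard Gaussian and $R$ is an independent Burr variable with survival function $(1+x^{-a\rho})^{1/\rho}$. Then $|\mathbb P(R>x)-x^{-a}|\le x^{-b}/|\rho|$. Conditioning on $Z$ shows that $(\mathcal R)$ holds with $L$ independent of $d$.

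The table gives the exponents for $\gamma=2/3$ and the values of $\rho$ used by Deme *et al.* (2015). They are computed from the formulas above and refer to the worst case over $\mathcal P_d$.

| $\rho$ | $\rho_*$ | Empirical, $\kappa(0)$ | Reweighted CTE, $\kappa(\rho_*)$ | Reweighted mean, $\kappa(\rho/2)$ | Minimax, $\kappa(\rho)$ |
|---|---|---|---|---|---|
| $-3/4$ | $-2/7$ | $1/3$ | $13/33$ | $17/42$ | $13/30$ |
| $-1$ | $-1/3$ | $1/3$ | $2/5$ | $5/12$ | $4/9$ |
| $-3/2$ | $-2/5$ | $1/3$ | $11/27$ | $13/30$ | $11/24$ |

The mean and the CTE have the same minimax rate. In the setting of Corollary 2, their polynomial-time rates differ exactly when $\rho<1-2\gamma$. The difference comes from observations that are large but give a small loss to the portfolio under study, and so fall near the kink in (1).

## 4 Proofs

Condition $(\mathcal R)$ gives $P(|w'X|>x)\le Cx^{-a}$ and $\mathbb E|w'X|\le C$ for unit $w$. Put $\mathbb S(w,q;P)=\mathbb E_P(w'X-q)_+$ and $p_0=\min(\alpha,1-\alpha)$.

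Choose $q_0\ge1$ such that $P(|w'X|>q_0)\le p_0/2$ for all unit $w$ and all $P\in\mathcal P_d$. For unit $w$, the minimum in (1) is then attained in $[-q_0,q_0]$. The same is true for any law within $p_0/2$ of $P$ on half-spaces.

By (2), $t\ge\log(e/\delta_0)$, so $t$ may be taken larger than any given constant.

We shall use twice the following consequence of the Cauchy–Schwarz inequality. If $\chi^2(Q,P)\le\delta/2$ and $P^n(E)\le2e^{-t}$, then

$$
Q^n(E)\le\big\{P^n(E)(1+\chi^2(Q,P))^n\big\}^{1/2}\le\sqrt2\,e^{-t/4}\le1/3.\tag{3}
$$

### 4.1 The benchmarks

**Proof of Proposition 1.** Let $p$ be a subgradient of $\Psi_n$ at $x$. Translation equivariance gives $\sum_ip_i=1$. Exchanging two coordinates gives $(p_i-p_j)(x_i-x_j)\ge0$. A strictly largest coordinate therefore has $p_i\ge1/n$.

Given the other order statistics, $\Psi_n$ thus increases in $Y_{n,n}$ with slope at least $1/n$. The event in the statement confines $Y_{n,n}$ to an interval of length $2\varepsilon\mathbb U(n)$.

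The conditional distribution function of $Y_{n,n}/Y_{n-1,n}$ converges uniformly, in probability, to $1-y^{-a}$, whose density is at most $a$. Also $\mathbb U(n)/Y_{n-1,n}$ converges in law to $\Gamma_2^\gamma$, where $\Gamma_2$ has the Gamma(2) law. The upper limit is therefore at most

$$
\mathbb E\min(1,2a\varepsilon\Gamma_2^\gamma)\le8\varepsilon.\qquad\blacksquare
$$

**Lemma 1.** *Assume (2), and let $1\le u\le\delta^{-\gamma}$. For a $\delta$-contaminated sample from $P\in\mathcal P_d$, with probability at least $1-e^{-2t}$,*

$$
|P_n(H)-P(H)|\le C\big(\sqrt{\delta P(H)}+\delta\big)\quad\text{for all half-spaces }H,
$$

*and $u^{1-a}|\widehat a-a|\le C\mathcal E(\rho,u)$.*

**Proof of Lemma 1.** Let $Q$ be the sampling law and $S$ the shatter coefficient of half-spaces on $2n$ points. We use the relative Vapnik–Chervonenkis inequalities (Boucheron *et al.*, 2005, Theorem 5.1). They state that each of

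$$
\sup_H\frac{Q(H)-P_n(H)}{\sqrt{Q(H)}},\qquad\sup_H\frac{P_n(H)-Q(H)}{\sqrt{P_n(H)}}
$$

is at most $2\sqrt{\log(4S/\eta)/n}$ with probability at least $1-\eta$.

Here $\log S\le Cd\log(en/d)\le Ct$. Taking $\eta=e^{-2t}/2$ and using $|Q(H)-P(H)|\le\delta$ proves the first claim.

For $x\in\{u,2u\}$ it follows that

$$
P_n(e_1'X>x)=c(e_1)x^{-a}\big\{1+O\big(u^{a-b}+\sqrt{\delta u^a}\big)\big\}.
$$

If the bound on this relative error is below $1/2$, take logarithms. Otherwise use $|\widehat a-a|\le1$. ∎

**Proof of Theorem 1.** (i) For unit $w$ and $|q|\le q_0\le u$, Condition $(\mathcal R)$ gives

$$
\mathbb S(w,q;P)=\int_q^uP(w'X>x)\,dx+\frac{uP(w'X>u)}{a-1}+O(u^{1-b}).
$$

Replacing $(P,a)$ by $(P_n,\widehat a)$ in the first two terms gives $\widetilde{\mathbb S}(w,q)$. By Lemma 1, the error in the integral is $O(\sqrt\delta\,u^{1-a/2}+\delta u)$, and the error in the second term is $O(\mathcal E(\rho,u))$. Hence $|\widetilde{\mathbb S}-\mathbb S|\le C\mathcal E(\rho,u)$ uniformly. Minimizing over $q\in[-q_0,q_0]$ proves the first claim.

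The functions $\mathbb S(\cdot,\cdot;P)$, $P\in\mathcal P_d$, are uniformly bounded and uniformly Lipschitz on $\{|w|=1,|q|\le q_0\}$. They therefore contain a finite $\delta$-net for the supremum norm. Let $\widetilde P$ index the element nearest to $\widetilde{\mathbb S}$. Its transform is within $C\delta^{\kappa(\rho)}$ of that of $P$. This controls the CTE, and also the mean, since $w'\mathbb EX=\mathbb S(w,0;P)-\mathbb S(-w,0;P)$.

(ii) We use two points, as in Hall and Welsh (1984). Take $X=Ye_1$ and $p=(1-\alpha)/2$. Under $P$, the variable $Y$ has survival function $x^{-a}$ on $[1,\infty)$ with probability $p$, and is zero otherwise. To obtain $Q$, multiply the density on $(u,\infty)$ by $1+u^{a-b}$ and take the added mass from the atom.

Both laws satisfy $(\mathcal R)$, and for both $\mathbb C_\alpha(e_1)=\mathbb EY/(1-\alpha)$. Their means differ by at least $pu^{1-b}$, while $\chi^2(Q,P)\le u^{a-2b}$. Choose $u^{a-2b}=\delta/2$, so that $u^{1-b}\asymp\delta^{\kappa(\rho)}$. An estimator as in the statement would distinguish the two laws with errors at most $e^{-t}$, which contradicts (3). ∎

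### 4.2 The reweighted estimator

The first lemma shows that the learned norms control second moments in all directions at once. Put $\tau_i=R_i^2/(u^2+R_i^2)$.

**Lemma 2.** *For arbitrary data, every $H_i$ is positive definite and $\operatorname{tr}H_i^{-1}\le1$. Consequently $\operatorname{tr}M_i\le1$ and, for every unit $w$,*

$$
\sum_{i=1}^n\frac{(w'X_i)^2}{u^2+R_i^2}\le4\Big(d+\sum_{i=1}^n\tau_i\Big).
$$

**Proof of Lemma 2.** The first assertion holds for $H_0$. Assume it for $H=H_{i-1}$, and write

$$
\tau=\tau_i,\qquad B=H^{-1},\qquad B_\tau=(H+\tau I)^{-1},\qquad Z=\frac{X_i}{2\sqrt{u^2+R_i^2}}.
$$

Then $H_i=H+\tau I-ZZ'$. The numbers $x=Z'BZ$ and $y=Z'B^2Z/\operatorname{tr}B^2$ satisfy $x+y=\tau/2\le1/2$. In particular $Z'B_\tau Z<1$, so $H_i$ is positive definite.

The eigenvalues of $H$ are at least one, whence $\operatorname{tr}B-\operatorname{tr}B_\tau\ge\tau(1+\tau)^{-1}\operatorname{tr}B^2$. By the Sherman–Morrison formula,

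$$
\operatorname{tr}H_i^{-1}=\operatorname{tr}B_\tau+\frac{Z'B_\tau^2Z}{1-Z'B_\tau Z}
\le\operatorname{tr}B+\Big(\frac y{1-x}-\frac\tau{1+\tau}\Big)\operatorname{tr}B^2.
$$

Since $y/(1-x)\le\tau/2\le\tau/(1+\tau)$, the induction is complete. The last assertion is $w'H_nw\ge0$. ∎

The second lemma transfers information from the projections to any Euclidean seminorm. It averages over a Gaussian perturbation of the direction, a device used in another way by Catoni and Giulini (2017).

For a function $G$ on $(0,\infty)$, write $\mathcal DG(\theta)=\sum_kc_k(a)A^{-k}G(A^k\theta)$. The operator $\mathcal D$ preserves $\theta$ and annihilates $\theta^a,\theta^2,\dots,\theta^J$. For $K\ge1$, let

$$
h_1(x)=x_+,\quad g_1(x)=x_+e^{-x/K},\qquad h_2(x)=x,\quad g_2(x)=K\sin(x/K).
$$

For $j=1,2$ we have

$$
|g_j(x)|\le\min(K,|x|),\qquad|h_j(x)-g_j(x)|\le x^2/K.\tag{4}
$$

**Lemma 3.** *Let $X\sim P\in\mathcal P_d$, let $M$ be positive semidefinite with $\operatorname{tr}M\le1$, and put $R^2=X'MX$. Then $\mathbb E(1-e^{-\theta^2R^2/2})\le C\theta^a$ for all $\theta>0$.*

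*For unit $w$, let $G_j(\theta)=\mathbb E[g_j(\theta w'X)e^{-\theta^2R^2/2}]$. Then, for $0<\theta\le1$ and with $C$ independent of $K$,*

$$
\big|\theta^{-1}\mathcal DG_j(\theta)-\mathbb Eh_j(w'X)\big|\le C\big(K\theta^{b-1}+\mathbb 1_{\{j=1\}}\theta^{a-a/b}\big).
$$

**Proof of Lemma 3.** Let $\zeta\sim\mathcal N(0,M)$ be independent of $X$. Each moment of $|\zeta|$ is bounded independently of $d$, and $e^{-\theta^2R^2/2}=\mathbb E_\zeta e^{\mathrm i\theta\zeta'X}$. The first claim follows from $\mathbb E(1-\cos y'X)\le C|y|^a$.

Let $f$ be smooth on $[0,\infty)$, with $f(0)=f'(0)=0$ and $f'$ bounded. The derivative of $\varphi=\mathcal Df$ is bounded and is $O(x^J)$ at zero. Moreover,

$$
\int_0^\infty\varphi'(x)x^{-a}dx=\sum_kc_k(a)A^{k(a-1)}\int_0^\infty f'(x)x^{-a}dx=0.
$$

Since $\int_0^\infty|\varphi'(x)|x^{-b}dx<\infty$, Condition $(\mathcal R)$ gives, for all $y\in\mathbb R^d$,

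$$
\big|\mathcal D\,\mathbb Ef(\theta(y'X)_+)\big|=\Big|\int_0^\infty\varphi'(x)P(\theta y'X>x)\,dx\Big|\le C_f(\theta|y|)^b.\tag{5}
$$

Let $\psi(y)=\mathbb E(e^{\mathrm iy'X}-1-\mathrm iy'X)$. Applying (5) to both tails, we obtain

$$
|\mathcal D\psi(\theta y)|\le C(\theta|y|)^b.\tag{6}
$$

*Case $j=2$.* We have $G_2(\theta)=\theta\,\mathbb Ew'X+K\operatorname{Im}\mathbb E_\zeta\psi(\theta(w/K+\zeta))$, and (6) applies.

*Case $j=1$.* With $f(x)=x(1-e^{-x})$, write

$$
G_1(\theta)=\theta\,\mathbb E(w'X)_+-K\,\mathbb Ef(\theta(w'X)_+/K)-G_0(\theta),
$$

where $G_0(\theta)=\mathbb E[g_1(\theta w'X)(1-e^{-\theta^2R^2/2})]$. By (5), the image of the middle term under $\mathcal D$ is $O(\theta^b)$.

Fourier inversion of $g_1$ gives

$$
G_0(\theta)=\frac1{2\pi}\int_{\mathbb R}\frac{\beta(\lambda,\theta)}{(K^{-1}+\mathrm i\lambda)^2}\,d\lambda,
$$

where

$$
\beta(\lambda,\theta)=\mathbb E\big[e^{\mathrm i\lambda\theta w'X}(1-e^{-\theta^2R^2/2})\big]=\psi(\theta\lambda w)-\mathbb E_\zeta\psi(\theta(\lambda w+\zeta)).
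$$

By the first claim and (6), $|\mathcal D\beta(\lambda,\theta)|\le C\min\{\theta^a,\theta^b(1+|\lambda|)^b\}$. Split the integral at $|\lambda|=1$ and at $|\lambda|=\lambda_0:=\theta^{a/b-1}$. This yields

$$
|\mathcal DG_0(\theta)|\le C\big(K\theta^b+\theta^b\lambda_0^{b-1}+\theta^a/\lambda_0\big)\le C\big(K\theta^b+\theta^{1+a-a/b}\big).\qquad\blacksquare
$$

**Proof of Theorem 2.** We work on the event of Lemma 1. Let $\mathbb E_{i-1}$ denote expectation given $X_1,\dots,X_{i-1}$, which determine $M_i$.

Since $\tau_i\le2(1-e^{-R_i^2/(2u^2)})$, Lemma 3 gives $\mathbb E_{i-1}\tau_i\le Cu^{-a}+\delta$. As $e^\tau\le1+2\tau$ on $[0,1]$, the process $\exp\sum_i(\tau_i-2\mathbb E_{i-1}\tau_i)$ is a supermartingale. Recall that $d/n\le\delta\le u^{-a}$. Markov's inequality and Lemma 2 show that, with probability at least $1-e^{-2t}$,

$$
\frac1n\sum_i\tau_i\le Cu^{-a},\qquad\sup_{|w|=1}\frac1n\sum_i(w'X_i)^2e^{-R_i^2/(2u^2)}\le Cu^{2-a}.\tag{7}
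$$

Choose $K^2=2u^{-a}/(u^{-b}+\delta)\ge1$, so that

$$
u^{1-a}/K+Ku(u^{-b}+\delta)\le C\mathcal E(\rho/2,u).\tag{8}
$$

Fix a unit vector $w$ and $j\in\{1,2\}$. Put $\theta_k=A^k/u$, $c_k=c_k(a)$ and

$$
\xi_{ik}=\theta_k^{-1}g_j(\theta_kw'X_i)e^{-\theta_k^2R_i^2/2}.
$$

Let $\omega_i$ be the weight computed with $a$ in place of $\widehat a$. Then

$$
\frac1n\sum_i\widehat\omega_ih_j(w'X_i)-\mathbb E_Ph_j(w'X)=\sum_{m=1}^4T_{n,m},\tag{9}
$$

where

$$
\begin{aligned}
T_{n,1}&=\frac1n\sum_i(\widehat\omega_i-\omega_i)h_j(w'X_i),&
T_{n,2}&=\frac1n\sum_i\Big(\omega_ih_j(w'X_i)-\sum_kc_k\xi_{ik}\Big),\\
T_{n,3}&=\frac1n\sum_{i,k}c_k(\xi_{ik}-\mathbb E_{i-1}\xi_{ik}),&
T_{n,4}&=\frac1n\sum_{i,k}c_k\mathbb E_{i-1}\xi_{ik}-\mathbb E_Ph_j(w'X).
\end{aligned}
$$

*Term $T_{n,1}$.* The coefficients are Lipschitz in $a$ and sum to one. Hence

$$
|\widehat\omega_i-\omega_i|\le C|\widehat a-a|\,\tau_ie^{-R_i^2/(2u^2)}.
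$$

The Cauchy–Schwarz inequality, (7) and Lemma 1 give $|T_{n,1}|\le Cu^{1-a}|\widehat a-a|\le C\mathcal E(\rho,u)$.

*Term $T_{n,2}$.* By (4) and (7), $|T_{n,2}|\le Cu^{1-a}/K$.

*Term $T_{n,3}$.* We have $|\xi_{ik}|\le Ku$, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. For $\lambda=\pm1/(2Ku)$, the process

$$
\exp\sum_i\big\{\lambda(\xi_{ik}-\mathbb E_{i-1}\xi_{ik})-\lambda^2\xi_{ik}^2\big\}
$$

is therefore a supermartingale. With probability at least $1-2e^{-4t}$,

$$
\Big|\sum_i(\xi_{ik}-\mathbb E_{i-1}\xi_{ik})\Big|\le\frac1{2Ku}\sum_i\xi_{ik}^2+8Kut.
$$

When this holds for all $k$, (4) and (7) give $|T_{n,3}|\le C(u^{1-a}/K+Ku\delta)$.

*Term $T_{n,4}$.* Contamination changes $\mathbb E_{i-1}\xi_{ik}$ by at most $2Ku\delta$. Lemma 3, with $M=M_i$ and $\theta=1/u$, then gives

$$
|T_{n,4}|\le C\big(Ku\delta+Ku^{1-b}+\mathbb 1_{\{j=1\}}u^{a/b-a}\big).
$$

Note that $u^{a/b-a}=u^{1-a+a\rho/b}$. By (8), the quantity (9) is thus $O(\mathcal E(\rho_*,u))$ for $j=1$ and $O(\mathcal E(\rho/2,u))$ for $j=2$.

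*Uniformity in $w$.* The sphere has a $\delta$-net with at most $(3/\delta)^d\le e^{2t}$ points. All the bounds hold on this net with probability at least $1-Ce^{-2t}\ge1-e^{-t}$.

The function $\phi(w)=n^{-1}\sum_i\widehat\omega_i(w'X_i)_+$ is sublinear, because the weights are positive. Its maximum on the sphere is at most $(1-\delta)^{-1}$ times its maximum on the net, so it is $C$-Lipschitz. So are $\phi(w)-\phi(-w)$ and the two population functions. The bounds therefore extend to the sphere at a cost $C\delta$. This proves the claim on $\widehat\mu$.

*Passage to the CTE.* Since $|\widehat\omega_i-1|\le C\tau_i$, (7) gives $n^{-1}\sum_i|\widehat\omega_i-1|\le Cu^{-a}$. For $u\ge u_0$, normalizing the weights thus changes $\phi$ by $O(u^{-a})$. With Lemma 1, it also follows that

$$
\sup_H|\widehat P(H)-P(H)|\le C(u^{-a}+\sqrt\delta)\le p_0/2.
$$

Finally, $(x-q)_+=x_+-\int_0^q\mathbb 1_{\{x>s\}}ds$. Hence $|\mathbb S(w,q;\widehat P)-\mathbb S(w,q;P)|\le C\mathcal E(\rho_*,u)$ for unit $w$ and $|q|\le q_0$. Formula (1) completes the proof. ∎

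### 4.3 The lower bound

We construct a law in $\mathcal P_d$ under which one direction lowers the CTE. This law is very close to one in which the first two moments along that direction look Gaussian at every scale.

Put $N=\lceil b\rceil\ge2$, and let $\Lambda$, $T$ and $G$ be independent, as follows.

- $\Lambda$ has density proportional to $\lambda^{-a-1}$ on $[1,2]$.
- $T$ has a $C^\infty$ density supported in $[1/2,2]$, and $\mathbb ET^2=1$.
- $G$ is standard Gaussian in $\mathbb R^{d-1}$.

Given a measure $\nu$ on triples $(x,r,z)$ with $r>0$, and a unit vector $v\in\mathbb R^{d-1}$, let $\nu^v$ be the image of $\nu\otimes\operatorname{law}(\Lambda,T,G)$ under

$$
X=\Lambda\big(x,\ Tz\,v+r(G-(v'G)v)\big).
$$

For unit $w$, we can write $w'X=\Lambda(s_0x+s_1Tz+s_2rG_1)$, with $G_1$ standard normal and $s_0^2+s_1^2+s_2^2=1$. For a signed measure, set

$$
\|\nu\|_*=\sup_{v,\ |w|=1,\ y>0}y^b\,|\nu^v(w'X>y)|.
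$$

**Lemma 4.** *(i) For any $\nu$, we have $\|\nu\|_*\le C\int(|x|+r+|z|)^bd|\nu|$.*

*(ii) Suppose that $\nu$ has finite support, on which $z$ is constant, and annihilates the polynomials in $(x,r)$ of degree less than $N$. Then $\|\nu\|_*\le C\int(|x|+r)^bd|\nu|$.*

*(iii) Suppose that $\nu$ has finite support, on which $r$ is constant, and annihilates the polynomials in $(x,z)$ of degree less than $N$. Then $\|\nu\|_*\le C\int(|x|+|z|)^bd|\nu|$.*

**Proof of Lemma 4.** Part (i) is Markov's inequality.

Let $\xi$ be $T$ or $G_1$, and let $\Phi(y)=\mathbb P(\lambda\xi>y)$. For $y>0$ and $j\le N$, we have $|\Phi^{(j)}(y)|\le Cy^{-j}$, uniformly in $\lambda\in\mathbb R$. Recall that $N-1<b\le N$. Treating $|s|\le y/2$ and $|s|>y/2$ separately gives

$$
\Big|\Phi(y-s)-\sum_{j<N}\Phi^{(j)}(y)\frac{(-s)^j}{j!}\Big|\le C|s/y|^b,\qquad s\in\mathbb R.
$$

Condition on $\Lambda$. For (ii), take $\lambda\xi=s_1zT$ and $s=s_0x+s_2rG_1$. For (iii), take $\lambda\xi=s_2rG_1$ and $s=s_0x+s_1Tz$. In both cases the polynomial integrates to zero against $\nu$. ∎

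Let $K=2^h$ be large. The *cell* $(i,j)$ is the set $\{r=2^i,\ x=j2^i\}$, where $i\in\mathbb Z$. It is *wide* if $j\in\{\pm1,\dots,\pm N\}$ and *thin* if $Kj\in\{\pm1,\dots,\pm N\}$. No other values of $j$ are used.

A positive measure is *balanced* if it is carried by the cells with $i\ge0$, gives each of them mass $2^{-ai}$, and gives $z/r$ conditional mean 0 and variance 1 in each of them.

**Lemma 5.** *Let $s\in\{\rho/2,\rho/b\}$, let $u=2^I$ be large, and choose $K=2^h$ with $K\le u^{-as}<2K$. There are a positive measure $m_P$ and a balanced measure $m_Q$, with the same atoms and the same total mass, such that:*

1. *every atom satisfies $1/K\le|z/r|\le2K$ and $z/x\ge-2$;*
2. *$m_P^v$ satisfies the inequalities of $(\mathcal R)$, with a constant depending only on $a$ and $b$;*
3. *$|m_P-m_Q|\le Cm_P$, and $|m_P-m_Q|$ has total mass at most $Cu^{-a}K^{-2}$;*
4. *$\int z\mathbb 1_{\{x>0\}}dm_P\le-cu^{1-a}/K$ and $|\int x_+\,d(m_P-m_Q)|\le Cu^{1-a}/K^2$.*

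*If $s=\rho/2$, then also $\int z\,dm_P\le-cu^{1-a}/K$.*

**Proof of Lemma 5.**

*Step 1: two laws for $z/r$.* Fix $p\in(a,2)$. The *wide law* has far atoms $2^k$, $1\le k\le h$, with masses

$$
\pi_k=\eta_0K^{p-2}2^{-pk}.
$$

It also has core atoms $-2,\frac14,1$, whose masses are determined by requiring total mass 1, mean 0 and variance 1. Without far atoms these masses would be $5/27$, $16/27$ and $6/27$. Since $\sum_k4^k\pi_k\le C\eta_0$, we can fix $\eta_0$ so that the core masses exceed $1/10$ for any far masses in $[0,2\pi_k]$.

The *thin law* with parameter $\mu\in[1/16,3/16]$ has mass $\mu$ at $1/K$, masses

$$
\frac{1-4\mu+2\mu K^{-2}}{K^2+1}\ \text{ at }K,\qquad\frac{2\mu(1-K^{-2})}{2K^2+1}\ \text{ at }2K,\tag{10}
$$

and the remaining mass at $-1/K$. A variable $Z$ with this law satisfies $\mathbb E(Z+1/K)(2K-Z)=1$ and $\mathbb E(Z+1/K)(Z-K)=0$. It therefore has mean 0 and variance 1. Both masses in (10) are of order $K^{-2}$.

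Define $m_\infty$ by giving mass $2^{-ai}$ to every cell, $i\in\mathbb Z$. In each cell, let $\operatorname{sign}(j)z/r$ follow the wide law or the thin law with $\mu=1/8$, according to the type of the cell.

The measure $\sum_i2^{-ai}\operatorname{law}(2^i\Lambda)$ has density proportional to $\lambda^{-a-1}$ on $(0,\infty)$. If $Z_j$ has the conditional law of $z/r$, it follows that

$$
m_\infty^v(w'X>y)=C_a\,y^{-a}\sum_j\mathbb E(s_0j+s_1TZ_j+s_2G_1)_+^a.\tag{11}
$$

The sum is bounded, and it is at least one for $w=e_1$. To obtain property 2, it therefore suffices to prove $\|m_P-m_\infty\|_*\le C$.

*Step 2: removing the cells with $i<0$.* Let $i_0\ge0$ be a constant, chosen below, and put $k_0=i_0+N$.

The part of $m_\infty$ with $i<0$ and $|z|\le2^{k_0}$ has bounded $\|\cdot\|_*$ by Lemma 4(i). Indeed, $\sum_{i<0}2^{(b-a)i}$ is finite and

$$
\sum_i2^{-ai}|2^iZ_j|^b\mathbb 1_{\{|2^iZ_j|\le2^{k_0}\}}\le C|Z_j|^a.
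$$

The other atoms with $i<0$ have $|z|=2^k$ for some $k_0<k\le h$, and $z$ has the sign of $x$. We treat $x>0$ and proceed symmetrically for $x<0$. Let $m_k$ be the part with $i<0$ and $z=2^k$. Its mass is at most

$$
N\pi_k\sum_{i<0}2^{(p-a)i}+CK^{-2}2^{a(h-k)}\le C\pi_k.
$$

On its support, $0<x/r\le N$ and $r\le1$.

Apply Lagrange interpolation in the two variables $x/r$ and $r2^{-i_0}$, with nodes $\{1,\dots,N\}$ and $\{1,2,4,\dots,2^{N-1}\}$. This gives a signed measure $\nu_k$ on the points

$$
(j2^i,2^i,2^k),\qquad 1\le j\le N,\quad i_0\le i<i_0+N.
$$

It agrees with $m_k$ on polynomials in $(x,r)$ of degree less than $N$. Its total variation is at most $C_1\pi_k$, with $C_1$ independent of $i_0$.

Each of these points is a far atom of a wide cell, with $m_\infty$-mass $2^{-ai}\pi_{k-i}=2^{(p-a)i}\pi_k$. Fix $i_0$ so that $C_12^{-(p-a)i_0}\le1/4$.

Now delete the cells with $i<0$, add the measures $\nu_k$ and their mirror images, and readjust the core masses in the cells so modified. The result is a balanced measure $m$. In wide cells, its far masses differ from those of $m_\infty$ by at most a quarter of their value.

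By Lemma 4(ii), $\sum_k\|\nu_k-m_k\|_*\le C\sum_k\pi_k\le C$. The readjustment is a bounded measure on a bounded set, so Lemma 4(i) applies to it. Hence $\|m-m_\infty\|_*\le C$.

*Step 3: the case $s=\rho/2$.* Here $K^2\asymp u^{b-a}$. Write

$$
\Pi(y)=\prod_{e=-1}^{N-1}(y-2^e)=\sum_{l=0}^{N+1}d_ly^l,
$$

and put

$$
\nu=\eta u^{1-b}\sum_{k=0}^I2^{-k}\sum_{l=0}^{N+1}d_l\,\delta_{(2^{k+l},\,2^{k+l},\,K2^k)},
$$

where $\eta$ is a small constant with $\eta\Pi'(1)<0$.

The atom indexed by $(k,l)$ is a far atom of the cell $(k+l,1)$. Its $m_\infty$-mass is at least $c2^{-ak}K^{-2}\ge cu^{1-b}2^{-k}$. For small $|\eta|$, the measure $\nu$ thus changes each far mass by at most a quarter of its $m_\infty$-value. Lemma 4(ii), applied for each $k$, gives

$$
\|\nu\|_*\le Cu^{1-b}\sum_{k=0}^I2^{k(b-1)}\le C.
$$

For $N<i\le I$ and $e=0,1,2$, the $\nu$-integral of $(z/r)^e$ over the cell $(i,1)$ equals

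$$
\eta u^{1-b}2^{-i}K^e\,\Pi(2^{1-e})=0.
$$

Let $m_P$ be $m+\nu$, with the core masses readjusted in the cells with $i\le N$. Let $m_Q=m_P-\nu\mathbb 1_{\{r>u\}}$. Then $m_Q$ is balanced, and properties 1 and 2 hold.

The measure $\nu\mathbb 1_{\{r>u\}}$ has boundedly many atoms, each with mass $O(u^{-b})$ and with $0<x\le Cu$. Its total mass is $\eta u^{-b}(\Pi(2)-\Pi(1))=0$. Its integral of $z$ is

$$
\eta Ku^{1-b}\sum_lld_l=\eta Ku^{1-b}\Pi'(1)\le-cu^{1-a}/K.
$$

This proves properties 3 and 4, and the last assertion.

*Step 4: the case $s=\rho/b$.* Here $(u/K)^b\asymp u^a$. Put $\phi_{-1}=1$. By Lagrange interpolation, choose $\phi_1,\dots,\phi_N$ such that $\sum_j\phi_jj^e=0$ for $0\le e<N$. In particular $\sum_{j>0}\phi_j=-1$. Take $\eta=1/(16\max_j|\phi_j|)$ and set

$$
\nu=\eta u^{-a}\sum_{j\in\{-1,1,\dots,N\}}\phi_j\big(\delta_{(ju/K,\,u,\,u/K)}-\delta_{(ju/K,\,u,\,-u/K)}\big).
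$$

The measure $m_P=m+\nu$ is positive. Lemma 4(iii) gives $\|\nu\|_*\le Cu^{-a}(u/K)^b\le C$, which proves property 2. Since $m$ is balanced,

$$
\int z\mathbb 1_{\{x>0\}}dm_P=-2\eta u^{1-a}/K.
$$

Obtain $m_Q$ from $m$ by using the thin law with $\mu=1/8+\eta\operatorname{sign}(j)\phi_j$ in the cell $(I,j/K)$. It is balanced and has the same cell masses as $m_P$. By (10), it differs from $m_P$ by $O(u^{-a}K^{-2})$ at boundedly many atoms, each of $m_P$-mass at least $cu^{-a}K^{-2}$. Properties 1, 3 and 4 follow. ∎

**Proof of Theorem 3.** Take $s=\rho_*$ for tasks (a)–(c) and $s=\rho/2$ for task (d), and apply Lemma 5. Let $\sigma$ be the constant for which $\sigma m_P$ has total mass $p_0$.

*The three laws.* Let $P_v$ and $Q_v$ be $\sigma m_P^v$ and $\sigma m_Q^v$, each completed by mass $1-p_0$ at the origin. Define $P_0$ like $Q_v$, but with $X=\Lambda(x,rG)$.

For $L_0$ large enough, $P_v\in\mathcal P_d$. The same holds for $P_0$. Indeed, adding the cells with $i<0$ gives exact Pareto tails as in (11), and these cells contribute $O(y^{-b})$ by Markov's inequality.

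By property 3, both $\chi^2(Q_v,P_v)$ and the total variation distance between $Q_v$ and $P_v$ are at most $Cu^{-a(1-2s)}$. Let $u$ be the least power of two for which this bound is at most $\delta/2$. For $\delta_0$ small, $K$ is large, $K^2\le1/\delta$, and $u^{1-a}/K\asymp\delta^{\kappa(s)}$.

*Separation.* Under $P_0$ and $P_v$, zero is an $\alpha$-quantile of every portfolio. Hence $(1-\alpha)\mathbb C_\alpha(w)=\mathbb E(w'X)_+$. By Jensen's inequality,

$$
(1-\alpha)\min_W\mathbb C_\alpha(\cdot;P_0)=\frac{\sigma\,\mathbb E\Lambda}2\int x_+\,dm_Q.
$$

By property 1, $x/2+Tz/8$ never has the sign opposite to $x$. Thus, at $w=(1/2,v/8)$,

$$
(1-\alpha)\mathbb C_\alpha(w;P_v)=\sigma\,\mathbb E\Lambda\Big(\frac12\int x_+\,dm_P+\frac{\mathbb ET}8\int z\mathbb 1_{\{x>0\}}dm_P\Big).
$$

By property 4, the minimum under $P_v$ lies below the minimum under $P_0$ by at least $c_1\delta^{\kappa(s)}$, for a constant $c_1>0$.

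For task (d), the last $d-1$ coordinates of the mean vanish under $P_0$. Under $P_v$ they have norm at least $c_1\delta^{\kappa(\rho/2)}$.

*The testing problem.* The label is the cell $(i,j)$ with probability $\sigma2^{-ai}$, and a dummy symbol with probability $1-p_0$. For a cell, let $f_\ell$ be the conditional density of $Tz/r$ under $m_Q$. For the dummy symbol, use any one of these densities. By property 1, they are supported in $[-4K,4K]$ and bounded by $CK\le1/\delta$. They have mean 0 and variance 1 because $m_Q$ is balanced.

Given a pair $(\ell,G)$, draw $\Lambda$ and output $X=\Lambda(x,rG)$, or $X=0$ for the dummy symbol. The resulting sample comes from $P_0$ under $\mathcal H_0$, and from $Q_v$ under $\mathcal H_1$.

*The test.* A solution of task (b) gives an estimate of the minimum, by evaluating $\widetilde{\mathbb C}_\alpha$ at the selected portfolio. By Theorem 1, this adds $e^{-t}$ to the failure probability and $C\delta^{\kappa(\rho)}\le c\delta^{\kappa(\rho_*)}$ to the error. A solution of task (c) gives such an estimate by convex programming over $W$.

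Take $c\le c_1/8$. In every case, comparison with a fixed threshold then gives a test of $P_0$ against all the $P_v$.

In case (A), its errors under $P_0$ and $P_v$ are at most $2e^{-t}$. By (3), its error under $Q_v$ is at most $1/3$. In case (B), a sample from $Q_v$ is a $\delta$-contaminated sample from $P_v$, so both errors are at most $1/4+e^{-t}\le1/3$. ∎

**Proof of Proposition 2.** We follow the usual Hermite computation (see Mao and Wein, 2021), conditionally on the labels.

Let $\mathsf h_j$ be the orthonormal Hermite polynomials, and put $a_j(\ell)=\int\mathsf h_jf_\ell$. Then $a_0=1$ and $a_1=a_2=0$. The three-term recurrence gives $|\mathsf h_j(x)|\le(1+|x|)^j$. Using the support and the variance of $f_\ell$, we get

$$
a_j(\ell)^2\le16(25/\delta)^{j-2},\qquad j\ge3.
$$

For a multi-index $k$ with $|k|=j$, the Hermite generating function gives

$$
\mathbb E_1[\mathsf h_k(G)\mid\ell,v]=a_j(\ell)\sqrt{j!/k!}\;v^k.
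$$

Expand $F$ in the Hermite basis. The labels have the same law under both hypotheses, so the constant term cancels in $\mathbb E_1F-\mathbb E_0F$. Let $\tilde v$ be an independent copy of $v$. The Cauchy–Schwarz inequality gives

$$
(\mathbb E_1F-\mathbb E_0F)^2\le\operatorname{Var}_0F\sum_{1\le j_1+\dots+j_n\le D}\mathbb E(v'\tilde v)^{j_1+\dots+j_n}\prod_{i=1}^n\mathbb Ea_{j_i}(\ell)^2.
$$

For $m\le D$ we have $0\le\mathbb E(v'\tilde v)^m\le\vartheta^m$, where $\vartheta=\sqrt{D/(d-1)}$. Since $n\ge d$, we have $25\vartheta/\delta\le C\Delta\le1/2$. The sum is therefore at most

$$
\Big(1+16\sum_{j\ge3}(25/\delta)^{j-2}\vartheta^j\Big)^n-1\le\exp(Cn\vartheta^3/\delta)-1\le C\Delta.
$$

Finally, $d\le n\delta$ gives $\Delta\le n^2D^{3/2}d^{-5/2}$, which proves the last assertion. ∎
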